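# THE VIRTUAL CONTROL AS A RELIABLE AND EFFICIENT ESTIMATOR FOR THE REGULARISATION ERROR UNDER PURE STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the virtual control (Moreau–Yosida) regularisation of a state-constrained Poisson control problem without control bounds in two and three dimensions. If the state bound is of class $C^{3,1}$ and the desired state is Hölder continuous, the cost of the virtual control is equivalent to the error in the optimal value, uniformly in the regularisation parameter. In particular, it bounds the squared control error. For small parameters the equivalence constants depend only on the dimension, and nothing is assumed about the active set. Counterexamples show that the equivalence can fail for a state bound lying in every $C^{3,\alpha}$ with $\alpha<1$, and for a smooth state bound if a control bound is active.

## 1. Introduction

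Optimal control problems with pointwise state constraints are commonly regularised before they are discretised. An adaptive solver must then decide not only where to refine the mesh, but also when to reduce the regularisation parameter $\varepsilon$. For the second decision it needs to estimate the regularisation error from the regularised solution.

The virtual control approach [11] supplies a natural candidate. It relaxes the constraint $y\ge y_c$ to $y+\varepsilon v\ge y_c$ and charges for the additional control $v$. The regularised solution $(\bar u^\varepsilon,\bar v^\varepsilon)$ thus comes with the number
$$\eta(\varepsilon)^2:=\frac1\varepsilon\|\bar v^\varepsilon\|_{L_2(\Omega)}^2 .$$
In the a posteriori analysis of Rösch, Siebert and Steinig [13], this number is treated as part of the error. Their Theorem 4.5 bounds $\|\bar u-\bar u^\varepsilon\|^2_{L_2(\Omega)}+\nu^{-1}\eta(\varepsilon)^2$ by a power of $\varepsilon$, which then enters their estimator as an a priori term. We ask: *is the first of these two summands already bounded by the second?*

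Let us review what is known. A priori rates were derived in [7, 9]. Those of Hintermüller, Schiela and Wollner [9] rest on the maximum norm of the constraint violation. For general active sets they give at best the order $\varepsilon^{6/(d+2)}$ for the squared control error in dimension $d$. The maximum norm also underlies the reliable estimator of Rösch and Wachsmuth [14], where feasibility is restored by means of a Slater point.

The derivative of the optimal value with respect to $\varepsilon$ is a multiple of $\eta(\varepsilon)^2/\varepsilon$, and Hintermüller and Kunisch [8] use it to fit model functions for path-following. Indicators for the regularisation error also appear in the dual weighted residual framework [12, 16]. We are not aware of an earlier proof that $\eta(\varepsilon)$ bounds the error from above.

Here we give such a proof for problems without control bounds, assuming that $y_c$ is locally $C^{3,1}$ and $y_d$ is locally Hölder continuous. The difficulty is that $\eta(\varepsilon)$ is an $L_2$-quantity. It hardly registers a deep but narrow violation of the constraint, although such a violation may be expensive to remove. Nor can one simply add the violation to the state, because the positive part of an $H^2$-function need not belong to $H^2$. We construct a different correction and bound its cost by a packing argument.

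Section 2 introduces the problems and Section 3 states the results. The correction is built in Section 4 and estimated in Section 5. Section 6 contains the counterexamples, and Section 7 some open questions.

## 2. Problem Setting: Original and Regularised Problem

**2.1. The Original Problem.** Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Let $\nu>0$, $y_d\in L_2(\Omega)$ and $y_c\in C(\bar\Omega)$ with $y_c<0$ on $\partial\Omega$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L_2$-norm and scalar product, and set $w^\pm=\max(\pm w,0)$.

Let $S:L_2(\Omega)\to H^1_0(\Omega)$ be the solution operator of $-\Delta y=u$. It is self-adjoint and maps continuously into a Hölder space on $\bar\Omega$, see [6, Chapter 8]. By duality it also maps $L_1(\Omega)$ continuously into $L_2(\Omega)$. We consider
$$\min_{u\in L_2(\Omega)} f(u):=\tfrac12\|Su-y_d\|^2+\tfrac\nu2\|u\|^2\quad\text{s.t.}\quad Su\ge y_c. \tag{$P$}$$
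There is $y_s\in C_c^\infty(\Omega)$ with $y_s\ge y_c+\tau$ for some $\tau>0$, so $u_s=-\Delta y_s$ is a Slater point. Hence $(P)$ has a unique solution $\bar u$, with state $\bar y=S\bar u$.

**2.2. The Regularised Problem.** For $0<\varepsilon\le1$ we consider
$$\min_{u,v\in L_2(\Omega)} f(u)+\frac1{2\varepsilon}\|v\|^2\quad\text{s.t.}\quad Su+\varepsilon v\ge y_c. \tag{$P^\varepsilon$}$$
The factor $\frac12$ matches the optimality system (2.5) of [13]. The solution $(\bar u^\varepsilon,\bar v^\varepsilon)$, its state $\bar y^\varepsilon$ and its multiplier $\bar\theta^\varepsilon$ satisfy
$$\bar v^\varepsilon=\varepsilon^{-1}(y_c-\bar y^\varepsilon)^+,\qquad \bar\theta^\varepsilon=\varepsilon^{-2}\bar v^\varepsilon,\qquad \nu\bar u^\varepsilon+S(\bar y^\varepsilon-y_d-\bar\theta^\varepsilon)=0. \tag{2.1}$$
Thus $\eta(\varepsilon)^2=\varepsilon^3\|\bar\theta^\varepsilon\|^2=(\bar\theta^\varepsilon,y_c-\bar y^\varepsilon)$.

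Let $a(\varepsilon)$ be the optimal value of $(P^\varepsilon)$, and put
$$\operatorname{gap}(\varepsilon):=f(\bar u)-a(\varepsilon)\ge0 .$$
The gap tends to zero with $\varepsilon$, because weak limit points of $\bar u^\varepsilon$ are feasible. As a function of $\varepsilon^{-3}$, the value $a$ is concave with supergradient $\frac12\|(y_c-\bar y^\varepsilon)^+\|^2$. This gives the known formula (compare [8] and [13, (2.9)])
$$\operatorname{gap}(\varepsilon)=\frac32\int_0^\varepsilon\eta(s)^2\,\frac{ds}{s}. \tag{2.2}$$

**Lemma 2.1.** *For every $u\in L_2(\Omega)$,*
$$f(u)-a(\varepsilon)=\tfrac\nu2\|u-\bar u^\varepsilon\|^2+\tfrac12\|Su-\bar y^\varepsilon\|^2+(\bar\theta^\varepsilon,Su-y_c)+\tfrac12\eta(\varepsilon)^2. \tag{2.3}$$
*The norms $\|\bar u^\varepsilon\|$ and $\|\bar\theta^\varepsilon\|_{L_1(\Omega)}$ are bounded independently of $\varepsilon$, and $\|\bar\theta^\varepsilon\|$ is nonincreasing in $\varepsilon$.*

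*Proof.* By (2.1) we have $f'(\bar u^\varepsilon)=S\bar\theta^\varepsilon$, so Taylor expansion gives (2.3). Choosing $u=u_s$ gives the two bounds.

Let $\varepsilon_1<\varepsilon_2$, with multipliers $\theta_j$ and states $y_j$. Convexity of $f$ implies $(\theta_1-\theta_2,y_1-y_2)\ge0$. The function $y_j-y_c+\varepsilon_j^3\theta_j$ is nonnegative and orthogonal to $\theta_j\ge0$. Therefore
$$0\ge(\theta_1-\theta_2,\varepsilon_1^3\theta_1-\varepsilon_2^3\theta_2)\ge(\|\theta_1\|-\|\theta_2\|)(\varepsilon_1^3\|\theta_1\|-\varepsilon_2^3\|\theta_2\|),$$
which excludes $\|\theta_1\|<\|\theta_2\|$. □

## 3. Statement of the Main Results

Throughout, $\lesssim$ hides constants that depend **only on $d$**.

**Assumption 3.1.** *We have $y_c\in C^{3,1}_{\rm loc}(\Omega)$, and $y_d\in C^{0,\alpha}_{\rm loc}(\Omega)$ for some $\alpha>0$.*

**Theorem 3.2** (reliability and efficiency). *Let Assumption 3.1 hold. There are a constant $C_d$ depending only on $d$ and a constant $C_{\rm dat}$ depending on the data such that, for all $0<\varepsilon\le1$,*
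$$\tfrac\nu2\|\bar u-\bar u^\varepsilon\|^2+\tfrac12\eta(\varepsilon)^2\le\operatorname{gap}(\varepsilon)\le C_d\,\eta(\varepsilon)^2+C_{\rm dat}\,\varepsilon^{3/2}\eta(\varepsilon). \tag{3.1}$$
*Moreover, there is a data-dependent constant $C_*\ge1$ with*
$$\operatorname{gap}(\varepsilon)\le C_*\,\eta(\varepsilon)^2\qquad\text{for all }0<\varepsilon\le1. \tag{3.2}$$
*For $\varepsilon$ below a data-dependent threshold, (3.2) holds with $C_d+1$ in place of $C_*$.*

The first corollary shows that each reduction of $\varepsilon$ by a fixed factor reduces the gap by a fixed factor. It also verifies, in our setting, the uniform $H^{-1}$-bound that appears as a hypothesis in [13, Remark 3.6]. For the unregularised multiplier this regularity is due to [3].

**Corollary 3.3** (contraction and rate). *Let Assumption 3.1 hold. For $\beta,\varepsilon\in(0,1]$,*
$$\beta^3\operatorname{gap}(\varepsilon)\le\operatorname{gap}(\beta\varepsilon)\le\beta^{3/(2C_*)}\operatorname{gap}(\varepsilon).$$
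*Furthermore, $\|\bar\theta^\varepsilon\|_{H^{-1}(\Omega)}\le C$ and $\|\bar u-\bar u^\varepsilon\|^2\le C\varepsilon^{3/2}$, with $C$ independent of $\varepsilon$.*

For $d=3$, the exponent $3/2$ improves on the exponent $6/5$ mentioned in the introduction.

**Corollary 3.4** (estimator for the total error). *Let Assumption 3.1 hold and let $U,Y\in L_2(\Omega)$. Put $V=\varepsilon^{-1}(y_c-Y)^+$, $\Theta=\varepsilon^{-2}V$ and*
$$\varrho^2=\nu^{-1}\|\nu U+S(Y-y_d-\Theta)\|^2+2\varepsilon^{-3}\|SU-Y\|^2 .$$
*Then $\nu\|\bar u-U\|^2\le8C_*\big(\varepsilon^{-1}\|V\|^2+\varrho^2\big)$.*

If $Y=S_kU$ and $\nu U=-S_k(Y-y_d-\Theta)$ for a finite element solution operator $S_k$, then $\varrho^2$ consists of two squared $L_2$-errors of linear problems. No a priori term remains. We do not claim that $\varrho$ is efficient.

The next theorem shows why the hypotheses are needed.

**Theorem 3.5** (counterexamples). *Let $\Omega$ be the unit ball and $\nu=1$.*

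(a) *There are $y_c,y_d\in\bigcap_{\alpha<1}C^{3,\alpha}(\bar\Omega)$ and $\varepsilon_k\to0$ such that $\|\bar u-\bar u^{\varepsilon_k}\|/\eta(\varepsilon_k)\to\infty$.*

(b) *Add the bound $u\le1$ to $(P)$ and $(P^\varepsilon)$. There are $y_c\in C^\infty(\bar\Omega)$ and $y_d\in C^1(\bar\Omega)$ admitting a Slater point, and $\varepsilon_k\to0$, such that $\operatorname{gap}(\varepsilon_k)/\eta(\varepsilon_k)^2\to\infty$.*

Theorem 3.2 rests on the following result. Here $\Gamma$ is the fundamental solution of $\Delta^2$, namely $\frac1{8\pi}|x|^2\log|x|$ for $d=2$ and $-\frac1{8\pi}|x|$ for $d=3$. We write $B_\rho(x)$ for open balls, and $B_\rho=B_\rho(0)$.

**Theorem 3.6** (correction of the violation). *Let $\kappa,M_0>0$ and $0<r_*\le R$. Let $z\in H^4(\mathbb R^d)$ vanish outside $B_R$, and put $\vartheta=\kappa z^-$. Suppose that*
$$z=\Gamma*\vartheta+g,\qquad |D^4g|\le M_0\ \text{ a.e.},\qquad z^-\le M_0r_*^4 .$$
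*Then there is $\phi\in H^2(\mathbb R^d)$, supported within distance $6r_*$ of $\{z<0\}$, such that $\phi\ge z^-$ and*
$$\|D^2\phi\|^2+r_*^{-4}\|\phi\|^2+(\vartheta,\phi)\lesssim\|z^-\|\big(\|\vartheta\|+M_0R^{d/2}\big). \tag{3.3}$$

This is a fourth-order counterpart of the inequality $\|\nabla z^-\|^2\le\|z^-\|\,\|\Delta z\|$ used in [13, (4.7)].

## 4. Constructing the Correction $\phi$

We work under the hypotheses of Theorem 3.6 and proceed in three steps:

1. Cover $\{z<0\}$ by balls on which $z$ is close to a cubic polynomial, and define $\phi$ (Lemmas 4.1 and 4.2).
2. Describe the shape of $z$ around each ball (Lemma 4.3).
3. Attach pairwise disjoint ellipsoids to the balls, with large ellipsoids for narrow violations (Lemma 4.4).

Fix $p=7/4$. For a ball $B$ and a vector $h$, write
$$[w]_B=\Big(\frac1{|B|}\int_B|w|^p\Big)^{1/p},\qquad \operatorname{osc}(w;B)=\min_{P\in\mathbb P_3}\|w-P\|_{L_\infty(B)},\qquad\langle h\rangle=\max(1,|h|).$$
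Since $W^{4,p}\hookrightarrow C^2$, the Bramble–Hilbert lemma [2] provides on each ball $B$ of radius $\rho$ a polynomial $\tilde P\in\mathbb P_3$ with
$$\rho^{-2}\|w-\tilde P\|_{L_\infty(B)}+\|D^2(w-\tilde P)\|_{L_\infty(B)}\lesssim\rho^2[D^4w]_B. \tag{4.1}$$
We also use Vitali's covering lemma, the boundedness of the Hardy–Littlewood maximal operator $\mathcal M$ on $L_q$ for $q>1$, and the Calderón–Zygmund estimate $\|D^4(\Gamma*w)\|_{L_q}\lesssim\|w\|_{L_q}$ for $q\in\{p,2\}$, see [15]. In particular, $G:=M_0+|D^4(\Gamma*\vartheta)|$ satisfies
$$|D^4z|\le G,\qquad\vartheta\lesssim G,\qquad\|G-M_0\|\lesssim\|\vartheta\|. \tag{4.2}$$

For the first step, define
$$e(x,\rho)=M_0\rho^4+\operatorname{osc}(z;B_\rho(x))+\rho^{4-d}\int_{B_\rho(x)}\vartheta,\qquad N(x,r)=\sup_{\lambda\ge1}\lambda^{-4}e(x,\lambda r).$$
By (4.1) and (4.2),
$$e(x,\rho)\lesssim\rho^4[G]_{B_\rho(x)}, \tag{4.3}$$
so $M_0r^4\le N(x,r)\lesssim M_0r^4+r^{4-d/2}\|\vartheta\|$. Since $e$ increases under inclusion of balls,
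$$N(x,r)\le N(x,r')\le(r'/r)^4N(x,r)\ \text{ if } r\le r',\qquad N(x',r)\le N(x,2r)\ \text{ if }|x-x'|\le r. \tag{4.4}$$
In particular $N$ is continuous in $r$. For each $x$ with $z(x)<0$ we may thus choose $r(x)\in(0,r_*]$ with
$$8N(x,r(x))=z^-(x).$$
We call such a point *dominant* if
$$z^-(x+r(x)h)\le2^8z^-(x)\langle h\rangle^4\quad\text{for all }h\in\mathbb R^d. \tag{4.5}$$

**Lemma 4.1** (covering). *There are at most countably many dominant points $x_i$, $i\ge1$, with radii $r_i=r(x_i)$, such that the balls $B^i=B_{r_i}(x_i)$ are disjoint and the balls $B_{5r_i}(x_i)$ cover $\{z<0\}$.*

*Proof.* Suppose that (4.5) fails at $x'=x+r(x)h$, and put $\rho=r(x)\langle h\rangle$. By (4.4),
$$8N(x',2\rho)\le8N(x,4\rho)\le2^8\langle h\rangle^4z^-(x)<z^-(x').$$
Hence $r(x')>2\rho\ge2r(x)$, and $B_{r(x)}(x)\subset B_{r(x')}(x')$. The radii are bounded by $r_*$, so repeating this step leads to a dominant point. The balls around dominant points therefore cover $\{z<0\}$, and Vitali's lemma applies. □

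We set
$$W_i=z^-(x_i),\qquad M_i=W_ir_i^{-4},\qquad J_i=W_i^2r_i^{d-4}=M_iW_ir_i^d .$$
The choice of $r_i$ means that
$$\sup_{\rho\ge r_i}\rho^{-4}e(x_i,\rho)=\tfrac18M_i. \tag{4.6}$$
Fix $\psi\in C_c^\infty(B_6)$ with $0\le\psi\le1$ and $\psi=1$ on $B_5$, and define
$$\phi=20^4\sum_iW_i\,\psi\Big(\frac{\cdot-x_i}{r_i}\Big).$$
By (4.5) we have $\phi\ge z^-$, and $\phi$ has the required support.

**Lemma 4.2.** *If $\sum_iJ_i<\infty$, then $\phi\in H^2(\mathbb R^d)$ and the left-hand side of (3.3) is $\lesssim\sum_iJ_i$.*

*Proof.* We use the duality argument of Bojarski [1]. For numbers $b_i\ge0$ and $0\le w\in L_2$,
$$\int w\sum_ib_i\chi_{B_{6r_i}(x_i)}\lesssim\sum_ib_i\int_{B^i}\mathcal Mw\lesssim\Big(\sum_ib_i^2r_i^d\Big)^{1/2}\|w\| .$$
The choices $b_i=W_ir_i^{-2}$ and $b_i=W_i$ bound the first two terms of (3.3). Applied to tails of the series, they also give convergence in $H^2$. Finally, (4.6) gives $W_i\int_{B_{6r_i}(x_i)}\vartheta\lesssim J_i$. □

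For the second step, rescale by setting $\zeta_i(h)=z(x_i+r_ih)/W_i$. We adapt an observation of Fefferman and Phong [5], see also [10]: a lower bound on a function lets its even Taylor terms control the odd ones.

**Lemma 4.3** (shape of a violation). *There are $c,\sigma\in(0,\frac12]$ depending only on $d$, and symmetric matrices $T_i\ge I$, with the following properties. Here $t_i$ is the largest eigenvalue of $T_i$, and $\xi_i$ is a corresponding unit eigenvector.*

(a) *If $\zeta_i(h)\le0$, then $|T_ih|\lesssim\langle h\rangle^2$.*

(b) *If $|T_ih|\le c$, then $\zeta_i(h)\le-\frac12$.*

(c) *If $\sigma t_i\ge1$ and $[D^4\zeta_i]_{B_{t_i}}\le1$, then $\partial_{\xi_i}^2\zeta_i\ge t_i^2$ on $B_{\sigma t_i}$.*

*Proof.* We drop the index $i$. We know that $\zeta(0)=-1$, that $\zeta\ge-2^8\langle h\rangle^4$, and that $\operatorname{osc}(\zeta;B_\rho)\le\rho^4/8$ for $\rho\ge1$.

Let $P^{(n)}$ be a best cubic approximation of $\zeta$ on $B_{2^n}$. The difference $P^{(n+1)}-P^{(n)}$ is $O(2^{4n})$ on $B_{2^n}$, hence $O(2^{n+3m})$ on $B_{2^m}$ for $m\ge n$. Summing over $n<m$, we find that $P=P^{(0)}$ satisfies
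$$|\zeta-P|\le\tfrac18\ \text{ on }B_1,\qquad|\zeta(h)-P(h)|\lesssim\langle h\rangle^4\ \text{ on }\mathbb R^d. \tag{4.7}$$
Split $P=P_0+P_1+P_2+P_3$ into homogeneous parts. Then $-\frac98\le P_0\le-\frac78$ and $P(\pm h)\ge-C\langle h\rangle^4$. Adding the last two inequalities for $|h|=1$ shows that $P_2(h)\ge-C|h|^2$. With $C_1=C+1$, we can therefore define $T\ge I$ by
$$|Th|^2=P_2(h)+C_1|h|^2 .$$
The same two inequalities give $|P_1(h)+P_3(h)|\le|Th|^2+C\langle h\rangle^4$.

Let $\omega$ be a unit vector and $\lambda=|T\omega|\ge1$. Inserting $h=\omega/\lambda$ and $h=2\lambda\omega$ yields
$$|P_1(\omega)+\lambda^{-2}P_3(\omega)|\lesssim\lambda,\qquad|P_1(\omega)+4\lambda^2P_3(\omega)|\lesssim\lambda^3 .$$
Subtraction gives $|P_3(\omega)|\lesssim\lambda$, and then $|P_1(\omega)|\lesssim\lambda$. By homogeneity,
$$|P_1(h)|\lesssim|Th|,\qquad|P_3(h)|\lesssim|Th|\,|h|^2. \tag{4.8}$$

If $\zeta(h)\le0$, then (4.7) and (4.8) give $|Th|^2\lesssim|Th|\langle h\rangle^2+\langle h\rangle^4$. This proves (a).

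If $|Th|\le c$, then $|h|\le c$ and $\zeta(h)\le-\frac34+c^2+Cc$. This proves (b) for small $c$.

For (c), put $\rho=\sigma t\ge1$, so that $[D^4\zeta]_{B_\rho}\le\sigma^{-d/p}$. By (4.7), the polynomial $\tilde P$ from (4.1) satisfies $|\tilde P-P|\lesssim\sigma^{-d/p}\rho^4$ on $B_\rho$. An inverse estimate and (4.1) give
$$|D^2(\zeta-P)|\lesssim\sigma^{2-d/p}t^2\quad\text{on }B_\rho .$$
By (4.8), $\partial_\xi^2P\ge2t^2-2C_1-C\sigma t^2$ on $B_\rho$. Since $C_1\le C_1\sigma^2t^2$ and $2-d/p>0$, a small $\sigma$ gives (c). □

For the third step, put $s_i=r_it_i$. The disjointness argument below is the one used for normals to sets of positive reach [4].

**Lemma 4.4** (packing). *There is $c_0\in(0,1]$ depending only on $d$ such that the ellipsoids*
$$E_i=x_i+c_0r_iT_i(B_1)\subset B_{s_i}(x_i)$$
*are pairwise disjoint, $\sum_i|E_i|\lesssim R^d$, and*
$$W_ir_i^d\lesssim|E_i|^{1/2}\|z^-\|_{L_2(B^i)}. \tag{4.9}$$

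*Proof.* Lemma 4.3(a) gives a constant $C_2$ such that
$$r_i|T_i(x-x_i)|\le C_2|x-x_i|^2\quad\text{whenever }z(x)\le0\text{ and }|x-x_i|\ge r_i. \tag{4.10}$$
Suppose that $E_i$ meets $E_j$, with $i\ne j$. Then $x_j-x_i=c_0(r_iT_ih-r_jT_jh')$ for some $h,h'\in B_1$. We multiply by $x_j-x_i$ and use the symmetry of $T_i$ and $T_j$. Since $|x_j-x_i|\ge r_i+r_j$, (4.10) gives
$$|x_j-x_i|^2\le2c_0C_2|x_j-x_i|^2 .$$
This is impossible if $c_0<1/(2C_2)$.

The function $z$ vanishes at $x_i+2R\xi_i$, so (4.10) yields $s_i\le2C_2R$. All the $E_i$ therefore lie in one ball of radius $\lesssim R$.

Finally, Lemma 4.3(b) gives $\|z^-\|^2_{L_2(B^i)}\gtrsim W_i^2r_i^d/\det T_i$, while $|E_i|\gtrsim r_i^d\det T_i$. This proves (4.9). □

## 5. Estimating $\sum_iJ_i$

Let $L\ge1$ be a constant depending only on $d$, to be fixed in Lemma 5.2. We say that $i$ is of *type I* if
$$[G]_{B_\rho(x_i)}\ge M_i/L\quad\text{for some }\rho\ge s_i,$$
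and of *type II* otherwise. There are again three steps:

1. Bound the indices of type I by a maximal function (Lemma 5.1).
2. For each index of type II, find a nearby set that carries enough of $\vartheta$ and on which the violation is not too shallow (Lemma 5.2).
3. Control the overlap of these sets (Lemma 5.3).

**Lemma 5.1.** *We have $\sum_{\text{type I}}J_i\lesssim\|z^-\|(\|\vartheta\|+M_0R^{d/2})$.*

*Proof.* Let $G_*=M_0+\big(\mathcal M(|G-M_0|^p)\big)^{1/p}$. For $i$ of type I we have $M_i\lesssim G_*$ on $E_i$. By Lemma 4.4 and the Cauchy–Schwarz inequality,
$$\sum_{\text{type I}}J_i\lesssim\sum_{\text{type I}}M_i|E_i|^{1/2}\|z^-\|_{L_2(B^i)}\lesssim\|G_*\|_{L_2(\bigcup_iE_i)}\|z^-\| .$$
Since $p<2$, the maximal theorem and (4.2) give $\|G_*-M_0\|\lesssim\|\vartheta\|$. Together with $\sum_i|E_i|\lesssim R^d$, this proves the claim. □

**Lemma 5.2.** *There are $L\ge1$ and $\delta_0>0$, depending only on $d$, with the following property. For each $i$ of type II there are integers $n,k\ge0$ such that $\rho_i:=2^nr_i\le s_i$ and the set*
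$$A_i=\{x\in B_{\rho_i}(x_i):\ 2^k\delta_nW_i\le z^-(x)<2^{k+1}\delta_nW_i\},\qquad\delta_n=\delta_02^{-3n/4},$$
*satisfies*
$$\int_{A_i}\vartheta\gtrsim(1+n+k)^{-3}M_i\rho_i^d. \tag{5.1}$$

*Proof.* **Part 1: $M_i$ is generated by the nearby part of $\vartheta$.** The hidden constants in this part do not depend on $L$. Since $i$ is of type II,
$$M_0\le[G]_{B_\rho(x_i)}\lesssim M_i/L\quad\text{for all }\rho\ge\sigma s_i/2 .$$
By (4.6), some $\rho\ge r_i$ satisfies $e(x_i,\rho)\ge M_i\rho^4/16$. For large $L$, (4.3) forces $\rho<\sigma s_i/2$. In particular $\sigma t_i>2$. As $[D^4\zeta_i]_{B_{t_i}}\le1/L$, Lemma 4.3(c) applies.

Let $B^*=B_{\sigma s_i}(x_i)$ and split
$$z=\Gamma*(\vartheta\chi_{B^*})+w+g,\qquad w=\Gamma*\vartheta-\Gamma*(\vartheta\chi_{B^*}).$$
The Calderón–Zygmund estimate gives $[D^4w]_{B^*}\lesssim[G]_{B^*}\lesssim M_i/L$. The components of $D^4w$ are biharmonic in $B^*$, so interior estimates give $|D^4w|\lesssim M_i/L$ on $B_\rho(x_i)$. Hence
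$$\operatorname{osc}(w+g;B_\rho(x_i))\lesssim\rho^4M_i/L .$$
For the remaining term we use
$$\operatorname{osc}(\Gamma(\cdot-x);B_\rho(x_i))\lesssim\rho^4(\rho+|x-x_i|)^{-d}.$$
If $|x-x_i|>2\rho$, this is Taylor's theorem with $|D^4\Gamma|\lesssim|\cdot|^{-d}$. Otherwise it follows from the size of $\Gamma$, after subtracting $\frac1{8\pi}|\cdot-x|^2\log\rho$ when $d=2$.

The last term of $e(x_i,\rho)$ is bounded by the integral of $\vartheta$ against the same kernel. Altogether,
$$M_i\lesssim\frac{M_i}L+\int_{B^*}\frac{\vartheta(x)}{(r_i+|x-x_i|)^d}\,dx .$$
We fix $L$ so large that the first term can be absorbed. After rescaling, with $\hat\kappa=\kappa r_i^4$ and $D_n=B_{2^n}\cap B_{\sigma t_i}$, we obtain
$$1\lesssim\sum_{n\ge0,\ 2^n\le t_i}2^{-nd}\,\hat\kappa\int_{D_n}\zeta_i^-. \tag{5.2}$$

**Part 2: shallow violations do not suffice.** By (4.6) we have $\hat\kappa\int_{B_1}\zeta_i^-\le\frac18$. Lemma 4.3(b) therefore gives $\hat\kappa\lesssim\det T_i$.

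Consider $F_n=D_n\cap\{-\delta_n<\zeta_i<0\}$. By Lemma 4.3(a), its projection onto $\xi_i^\perp$ has measure $\lesssim4^{n(d-1)}t_i/\det T_i$. The set $D_n$ is convex and $\partial^2_{\xi_i}\zeta_i\ge t_i^2$ on it. Each line parallel to $\xi_i$ thus meets $F_n$ in a set of length $\lesssim\delta_n^{1/2}/t_i$. Since $d\le3$,
$$2^{-nd}\hat\kappa\int_{F_n}\zeta_i^-\lesssim2^{n(d-2)}\delta_n^{3/2}\le\delta_0^{3/2}2^{-n/8}.$$
For small $\delta_0$, (5.2) therefore remains true with $D_n$ replaced by $B_{2^n}\cap\{\zeta_i^-\ge\delta_n\}$.

We split this set according to the dyadic size $2^k$ of $\zeta_i^-/\delta_n$. Since $\sum_{n,k}(1+n+k)^{-3}<\infty$, one term of the resulting double sum is $\gtrsim(1+n+k)^{-3}$. Scaling back gives (5.1). □

**Lemma 5.3.** *We have $\sum_{\text{type II}}J_i\lesssim(\vartheta,z^-)$.*

*Proof.* Fix $(n,k)$, write $q=(1+n+k)^3$, and consider the indices to which Lemma 5.2 assigns this pair. By (5.1) and the definition of $A_i$,
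$$J_i=2^{-nd}W_iM_i\rho_i^d\lesssim q\,2^{-nd+3n/4-k}\int_{A_i}\vartheta z^-. \tag{5.3}$$
We count the sets $A_i$ that contain a given point $x$. Their depths $W_i$ differ by at most a factor $2$. Put
$$m(\rho)=\rho^{4-d}\int_{B_{2\rho}(x)}\vartheta .$$
Since $A_i\subset B_{2\rho_i}(x)\subset B_{3\rho_i}(x_i)$, the estimates (5.1) and (4.6) give
$$q^{-1}2^{4n}W_i\lesssim m(\rho_i)\lesssim2^{4n}W_i .$$
The function $m(\rho)/\rho$ is nondecreasing, because $d\le3$. The ratio of any two of these radii $\rho_i$ is thus $\lesssim q$, so they fall into $\lesssim q$ dyadic classes.

Since $\rho_i\le s_i$, the set $E_i\cap B_{\rho_i}(x_i)$ contains an ellipsoid with semi-axes $c_0\rho_i,c_0r_i,\dots,c_0r_i$. Its measure is therefore $\gtrsim2^{-n(d-1)}\rho_i^d$. These sets are disjoint and lie in $B_{2\rho_i}(x)$, so each dyadic class has $\lesssim2^{n(d-1)}$ members.

Hence $x$ lies in $\lesssim q\,2^{n(d-1)}$ of the sets $A_i$. Summing (5.3) gives
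$$\sum_{\text{type II}}J_i\lesssim\sum_{n,k\ge0}(1+n+k)^62^{-n/4-k}\,(\vartheta,z^-)\lesssim(\vartheta,z^-).\qquad\square$$

Lemmas 4.2, 5.1 and 5.3 together prove Theorem 3.6.

**5.1. Proof of Theorem 3.2.** The first inequality in (3.1) follows from (2.3) with $u=\bar u$.

By Lemma 2.1, the states $\bar y^\varepsilon$ are bounded in a Hölder space on $\bar\Omega$. They vanish on $\partial\Omega$, where $y_c<0$. Hence $\bar y^\varepsilon>y_c$ outside a compact set $\Omega_0\subset\Omega$ that does not depend on $\varepsilon$. Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $\Omega_0$, and put
$$z=\chi(\bar y^\varepsilon-y_c),\qquad\kappa=\nu^{-1}\varepsilon^{-3}.$$
Then $z^-=(y_c-\bar y^\varepsilon)^+$ and $\vartheta=\bar\theta^\varepsilon/\nu$.

The function $w=\bar y^\varepsilon-\Gamma*\vartheta$ is uniformly bounded on $\Omega$, by the $L_1$-bound on $\vartheta$. By (2.1) it solves $\nu\Delta^2w=y_d-\bar y^\varepsilon$. Interior Schauder estimates bound $w$ in $C^4$ on $\operatorname{supp}\chi$, uniformly in $\varepsilon$. Now
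$$g=z-\Gamma*\vartheta=\chi(w-y_c)-(1-\chi)\,\Gamma*\vartheta,$$
and $1-\chi$ vanishes on a fixed neighbourhood of $\operatorname{supp}\vartheta$. Thus $|D^4g|\le M_0$ with $M_0$ independent of $\varepsilon$. In particular $z\in H^4(\mathbb R^d)$.

Choose $R$ with $\Omega\subset B_R$, and $r_*\le\min(R,\nu^{1/4})$ with $6r_*<\operatorname{dist}(\Omega_0,\partial\Omega)$. Enlarge $M_0$ so that $z^-\le M_0r_*^4$ for all $\varepsilon$.

The function $\phi$ from Theorem 3.6 has compact support in $\Omega$. The control $u=\bar u^\varepsilon-\Delta\phi$ has the state $\bar y^\varepsilon+\phi\ge y_c$, so it is feasible for $(P)$. By (2.3) and (3.3),
$$\operatorname{gap}(\varepsilon)\le\tfrac\nu2\|\Delta\phi\|^2+\tfrac12\|\phi\|^2+(\bar\theta^\varepsilon,\phi)\lesssim\|z^-\|\big(\|\bar\theta^\varepsilon\|+\nu M_0R^{d/2}\big).$$
Since $\|z^-\|=\varepsilon^{3/2}\eta(\varepsilon)$ and $\|\bar\theta^\varepsilon\|=\varepsilon^{-3/2}\eta(\varepsilon)$, this proves (3.1).

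If $\bar\theta^1=0$, then $\bar u^1$ is feasible and the gap vanishes on $(0,1]$. Otherwise Lemma 2.1 gives
$$\varepsilon^{3/2}=\frac{\eta(\varepsilon)}{\|\bar\theta^\varepsilon\|}\le\frac{\eta(\varepsilon)}{\|\bar\theta^1\|},$$
which proves (3.2). If $\|\bar\theta^\varepsilon\|\to\infty$ as $\varepsilon\to0$, the same identity proves the last assertion. If instead $\|\bar\theta^\varepsilon\|$ has a finite positive limit, then (2.2) gives $\operatorname{gap}(\varepsilon)/\eta(\varepsilon)^2\to\frac12$. □

**5.2. Proof of Corollary 3.3.** By (2.2) and Theorem 3.2, for almost every $\varepsilon$,
$$\frac3{2C_*}\operatorname{gap}(\varepsilon)\le\varepsilon\operatorname{gap}'(\varepsilon)\le3\operatorname{gap}(\varepsilon).$$
Integration gives the first assertion.

As in [13, Lemma 4.4], test the state equation with $w=(y_c-\bar y^\varepsilon)^+$. This gives $\|\nabla w\|^2=-(\Delta y_c+\bar u^\varepsilon,w)$. We multiply by $\varepsilon^{-3}$ and insert (2.1):
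$$\varepsilon^{-3}\|\nabla w\|^2+\nu^{-1}(\bar\theta^\varepsilon,S\bar\theta^\varepsilon)=\big(\bar\theta^\varepsilon,\ \nu^{-1}S(\bar y^\varepsilon-y_d)-\Delta y_c\big).$$
The right-hand side is bounded, because $\bar\theta^\varepsilon$ is supported in $\Omega_0$ and bounded in $L_1$. Since $(\bar\theta^\varepsilon,S\bar\theta^\varepsilon)=\|\bar\theta^\varepsilon\|^2_{H^{-1}(\Omega)}$, the $H^{-1}$-bound follows. We also obtain $\eta(\varepsilon)^2=(\bar\theta^\varepsilon,w)\le C\varepsilon^{3/2}$, and Theorem 3.2 gives the rate. □

**5.3. Proof of Corollary 3.4.** Put $\delta u=U-\bar u^\varepsilon$, $\delta\theta=\Theta-\bar\theta^\varepsilon$, $R_1=\nu U+S(Y-y_d-\Theta)$ and $R_2=SU-Y$. Monotonicity of the positive part gives $-(\delta\theta,Y-\bar y^\varepsilon)\ge\varepsilon^3\|\delta\theta\|^2$. With (2.1) and $S\delta u=Y-\bar y^\varepsilon+R_2$, we obtain
$$(R_1,\delta u)\ge\nu\|\delta u\|^2-\tfrac14\|R_2\|^2+\varepsilon^3\|\delta\theta\|^2-(\delta\theta,R_2).$$
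Young's inequality yields $\nu\|\delta u\|^2+\varepsilon^{-1}\|V-\bar v^\varepsilon\|^2\le\varrho^2$. The claim now follows from $\nu\|\bar u-\bar u^\varepsilon\|^2\le2C_*\eta(\varepsilon)^2$ and the triangle inequality. □

## 6. Counterexamples

We now prove Theorem 3.5. In both examples the multiplier of $(P)$ is concentrated on very small sets. Over long ranges of $\varepsilon$, most of the regularised multiplier stays outside these sets and the error stagnates. Formula (2.2) then forces $\eta$ to be small somewhere in each range.

**6.1. A State Bound in Every $C^{3,\alpha}$.** Fix infinitely many disjoint balls in $B_{1/2}$. In the $k$-th ball we shall choose a cube $Q_k$, a number $K=K_k\ge16$, and a partition of $Q_k$ into cubes of side $\ell=\ell_k$ with centres $x_j$. These determine three functions:

- $\mu_k$ spreads the mass $\ell^d$ uniformly over each ball $B_{\ell/K}(x_j)$.
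- $\tilde\mu_k$ spreads the mass $\ell^d$ uniformly over each shell $\ell/3<|x-x_j|<\ell/2$.
- $z_k=K\ell^4\sum_jb_K((\cdot-x_j)/\ell)$. Here $b_K\ge0$ is smooth, is supported in $\{1/K<|x|<1/3\}$, and equals $1$ on $\{2/K\le|x|\le1/4\}$.

Let $X_k=C^{3,k/(k+1)}(\bar\Omega)$. For large $q$, the operator $S^2:L_q(\Omega)\to W^{4,q}(\Omega)\hookrightarrow X_k$ is compact. We make the choices inductively, in this order.

1. Take $Q_k$ so small that $\|S^2\chi_{Q_k}\|_{X_k}\le2^{-k}$, and $|Q_k|\le2^{-k}\ell_m^2$ for all $m<k$.
2. Take $K_k$ large, as specified below, in terms of $k$, $|Q_k|$ and $H_k:=1+\|\sum_{m<k}\mu_m\|^2$.
3. Take $\ell_k$ so small that $\|S^2\mu_k\|_{X_k}+\|z_k\|_{X_k}\le2^{1-k}$.

The last choice is possible because, as $\ell\to0$, we have $\mu_k\rightharpoonup\chi_{Q_k}$ in $L_q$ and $\|z_k\|_{X_k}=O(\ell^{1/(k+1)})$.

Let $z_0\ge0$ be smooth, zero on $B_{1/2}$ and positive on $\partial\Omega$. Put
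$$\mu=\sum_{k\ge1}\mu_k\in L_1(\Omega),\qquad\bar z=\sum_{k\ge0}z_k,\qquad\bar u=S\mu,\qquad y_d=S\bar u,\qquad y_c=S\bar u-\bar z .$$
Then $y_c,y_d\in C^{3,\alpha}(\bar\Omega)$ for every $\alpha<1$. Since $(\mu,\bar z)=0$,
$$f(u)\ge f(\bar u)+(\mu,Su-y_c)+\tfrac12\|u-\bar u\|^2, \tag{6.1}$$
so $\bar u$ solves $(P)$.

*Upper bound for the gap.* For every $0\le\theta\in L_2(\Omega)$,
$$\frac1{2\varepsilon^3}\|(y_c-Su)^+\|^2\ge(\theta,y_c-Su)-\frac{\varepsilon^3}2\|\theta\|^2. \tag{6.2}$$
Take $\theta=\sum_{m<k}\mu_m+\tilde\mu_k$, for which $(\theta,\bar z)=0$. Adding (6.1) and (6.2) and minimising over $u$ gives
$$\operatorname{gap}(\varepsilon)\le\tfrac12\|S(\mu-\theta)\|^2+\tfrac12\varepsilon^3\|\theta\|^2 .$$
On each small cube, $\mu_k-\tilde\mu_k$ is radial with mean zero. The Newton potential of this piece vanishes outside $B_{\ell/2}(x_j)$. Its squared $L_2$-norm is $\lesssim\ell^{4+d}$ uniformly in $K$, since the Newton kernel is locally square integrable. Thus $\|S(\mu_k-\tilde\mu_k)\|\lesssim\ell^2$. The first choice gives $\|S\sum_{m>k}\mu_m\|\lesssim\ell^2$. Therefore
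$$\operatorname{gap}(\varepsilon)\lesssim H_k\ell^4\quad\text{on }I_k:=\{\varepsilon:\ \ell^4/K\le\varepsilon^3\le\ell^4\}. \tag{6.3}$$

*Lower bound for the control error.* For $\varepsilon\in I_k$, (2.3) and (6.3) give
$$(\bar\theta^\varepsilon,\bar z)\lesssim H_k\ell^4,\qquad\|\bar\theta^\varepsilon\|^2\lesssim H_kK .$$
Choose a smooth $0\le\varphi\le1$ supported in $\bigcup_jB_{\ell/4}(x_j)$, equal to $1$ on $\bigcup_jB_{\ell/8}(x_j)$, with $\|\Delta\varphi\|\lesssim\ell^{-2}$. On its support we have $\bar z=K\ell^4$ outside a set of measure $\lesssim K^{-d}$. Hence
$$(\bar\theta^\varepsilon,\varphi)\lesssim H_k/K+(H_kK^{1-d})^{1/2}.$$
For large $K$ this gives $(\bar\theta^\varepsilon,\varphi)\le\frac12|Q_k|$, whereas $(\mu,\varphi)=|Q_k|$. By (2.1), $S(\mu-\bar\theta^\varepsilon)=(I+S^2)(\bar u-\bar u^\varepsilon)$. Consequently
$$\tfrac12|Q_k|\le\big(S(\mu-\bar\theta^\varepsilon),-\Delta\varphi\big)\lesssim\ell^{-2}\|\bar u-\bar u^\varepsilon\|\quad\text{on }I_k .$$

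*Conclusion.* By (2.2) and (6.3), some $\varepsilon_k\in I_k$ satisfies $\eta(\varepsilon_k)^2\lesssim H_k\ell^4/\log K$. Then
$$\frac{\|\bar u-\bar u^{\varepsilon_k}\|^2}{\eta(\varepsilon_k)^2}\gtrsim\frac{|Q_k|^2\log K_k}{H_k},$$
and we choose $K_k$ so that the right-hand side exceeds $k$. This proves (a). □

**6.2. An Active Control Bound.** Let $S\delta$ be the Green function with pole at the origin. Put $\bar u=\min(1,S\delta)$ and $y_d=\bar y=S\bar u$. Choose $\ell_1\le\frac14$ such that $\bar u=1$ on $B_{2\ell_1}$, and set $\ell_{k+1}=\ell_k^2$ and $w_k=\ell_{k+1}^k$.

Let $\bar z$ be the radial nondecreasing function on $B_{\ell_1}$ that equals $w_k$ for $2\ell_{k+1}\le|x|\le\ell_k$, with transitions rescaled from one smooth profile. It is smooth, including at the origin, where it vanishes. Since $\bar y$ is smooth on $B_{2\ell_1}$, there is $y_c\in C^\infty(\bar\Omega)$ with $y_c=\bar y-\bar z$ on $B_{\ell_1}$ and $y_c<\bar y$ on $\bar\Omega\setminus\{0\}$. The control $u=1$ is a Slater point.

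Let $\theta$ be either $\delta$ or the uniform probability density on $\ell_k/2<|x|<\ell_k$. In both cases $\min(1,S\theta)=\bar u$, so
$$f(u)\ge f(\bar u)+(\theta,Su-\bar y)\quad\text{for all }u\le1 .$$
The first choice shows that $\bar u$ is optimal. The second, together with (6.2), gives
$$\operatorname{gap}(\varepsilon)\le w_k+\tfrac12\varepsilon^3\|\theta\|^2\lesssim w_k\quad\text{on }I_k:=\{\varepsilon:\ w_k\ell_k^{d+1}\le\varepsilon^3\le w_k\ell_k^d\}.$$

With the control bound, (2.2) remains true, and (2.3) holds with "$\ge$" for $u\le1$. On $I_k$ we thus have $\|\bar\theta^\varepsilon\|^2\lesssim\ell_k^{-d-1}$. The mass of $\bar\theta^\varepsilon$ in $B_{2\ell_{k+1}}$ is therefore $\lesssim\ell_k^{(d-1)/2}$, which tends to zero. Its total mass stays away from zero, because
$$\bar u^\varepsilon=\min\big(1,S(\bar\theta^\varepsilon+\bar y-\bar y^\varepsilon)\big)\to\bar u\ne0 .$$
For large $k$ we have $\bar y-y_c\ge w_k$ outside $B_{2\ell_{k+1}}$. Hence, with $c'>0$ independent of $k$,
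$$\operatorname{gap}(\varepsilon)\ge(\bar\theta^\varepsilon,\bar y-y_c)\ge c'w_k\quad\text{on }I_k .$$
By (2.2), some $\varepsilon_k\in I_k$ satisfies $\eta(\varepsilon_k)^2\lesssim w_k/|\log\ell_k|$. This proves (b). □

## 7. Conclusion & Outlook

For pure state constraints, a $C^{3,1}$ state bound and a Hölder continuous desired state, the cost of the virtual control measures the error in the optimal value up to constants and bounds the squared control error. Under these assumptions it is a rigorous criterion for adapting $\varepsilon$. The regularity required of the state bound cannot be lowered within the Hölder scale.

Three questions remain open. Our proof does not give a practical value for $C_d$. With active control bounds, Theorem 3.5(b) rules out (3.2), but it does not decide whether $\eta(\varepsilon)$ still bounds the control error alone. Finally, the weight $\varepsilon^{-3}$ in Corollary 3.4 is probably too large away from the active set, and localising it would be a natural step towards an efficient estimator for the total error.
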